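# ON THE COST OF FINDING AND VERIFYING AN INITIAL POINT FOR THE BRENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Brown and Brent methods save work by evaluating the $n$ equations of a nonlinear system one at a time. We determine how much this can save before local convergence sets in. Let $F'$ be $L$-Lipschitz, let $\|F'^{-1}\|\le\beta$ along the Newton path from $x^{(0)}$, and let $\beta^2L\|F(x^{(0)})\|\le H$. For large $n$ and $2\le H\le e^{cn}$, the best deterministic method needs $\Theta(n^2+n^2H/\log n)$ scalar evaluations in the worst case to reduce the residual to the Kantorovich level, when $L$ refers to the spectral norm. For the Frobenius norm the cost is $\Theta(n^2+n^{3/2}H)$. The lower bounds allow every adaptive choice of components and points. We also determine the cost of verifying the hypothesis on the inverse Jacobian. For fixed $n$ and a large known bound $M\ge\|F'(x^{(0)})\|$, a deterministic test can guarantee a bound of order $M^{r-1}$ on every inverse Jacobian of norm at most one if and only if it may use $n(n+1)-t_r(n)$ evaluations. Here $1\le r\le n$, and $t_r(n)$ is the Turán number.

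## 1. Introduction

Consider the system

$$F(x)=0,\qquad F=(f_1,\dots,f_n)^T:R^n\longrightarrow R^n. \tag{1.1}$$

By an *evaluation* we mean the computation of one number $f_i(x)$. A step of the difference Newton method takes $n(n+1)$ evaluations. Brown [3] and Brent [2] lowered this to $n(n+3)/2$ by treating the equations in turn, each at its own points. Wang and Huang [18] proved a semi-local convergence theorem for the Brent method. It requires the initial residual to be small in terms of the Lipschitz constant of $F'$ and of $\|F'(x^{(0)})^{-1}\|$.

To use such a theorem, one must first find a suitable point and then verify that it is suitable. We ask what these two tasks cost, and whether treating the equations separately makes them cheaper.

For the first task we make the usual assumption of continuation methods. Here $\|\cdot\|_\nu$ is the spectral norm ($\nu=2$) or the Frobenius norm ($\nu=F$).

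**(A)** (1) $F$ is continuously differentiable, and $\|F'(x)-F'(y)\|_\nu\le L\|x-y\|$ for all $x,y$.

(2) There is a continuous curve $x(s)$, $0\le s\le1$, with $x(0)=x^{(0)}$, $F(x(s))=(1-s)F(x^{(0)})$ and $\|F'(x(s))^{-1}\|_2\le\beta$.

(3) $\beta^2L\|F(x^{(0)})\|\le H$.

Let $N_\nu(n,H,\varepsilon)$ be the least worst-case number of evaluations with which a deterministic method, given $x^{(0)},\beta,L,H,\varepsilon$, finds a point $x$ such that

$$\beta^2L\|F(x)\|\le\varepsilon. \tag{1.2}$$

Arithmetic is exact and free, and memory is unlimited. By translation and scaling, $N_\nu$ does not depend on $x^{(0)}$, $\beta$ or $L$. In Section 3 we prove that, for large $n$, $2\le H\le e^{cn}$ and $2^{-n}\le\varepsilon\le1$,

$$N_2\asymp n^2+\frac{n^2H}{\log n},\qquad N_F\asymp n^2+n^{3/2}H. \tag{1.3}$$

The upper bounds are attained by methods that always evaluate all $n$ components together. Thus no refinement of the Brown–Brent idea gains more than a constant factor on this problem. The lower bounds also cover methods that use derivatives of components, such as ABS and nonlinear Kaczmarz methods, if a directional derivative is charged as one evaluation.

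Damped Newton-type methods need $O(H)$ Jacobians (see Nesterov [15]), which amounts to $O(n^2H)$ evaluations. Yudin and Gasnikov [19] show that $\Omega(H)$ Jacobians are necessary for methods that move in the span of the Jacobian rows. Their example is one equation in many unknowns, and they do not count scalar evaluations. For linear systems, Rabin [16] showed that an exact solution requires about $n^2/2$ scalar products with the rows. Dereziński, Epperly and Meyer [9] showed that an approximate solution of an orthogonal system requires $\Omega(n)$ whole matrix-vector products, even with randomization.

A lower bound for whole evaluations of $F$ loses a factor $n$ in our model, because a method may probe every equation in different directions. Recovering this factor is the main difficulty. It is done in Section 2, where the answers are kept consistent row by row while the matrices stay well conditioned.

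Several ingredients are borrowed. We use the resisting oracle of Nemirovsky and Yudin [14], the cyclic shift on which GMRES stagnates [13], and hidden paths and directions as in [12, 5]. The upper bounds use recursive preconditioning in the manner of [1] and the bounded deterioration of the Broyden update [8]. For minimization, the gain from reusing old Hessians is studied in [10].

Section 4 treats verification. We find the exact trade-off, for fixed $n$, between the number of evaluations and the order of a guaranteed bound on $\|F'(x^{(0)})^{-1}\|$. Its two ends are the counts of Brent and of Newton. The arithmetic cost of such bounds, which is a different question, was studied by Demmel, Diament and Malajovich [7].

## 2. A Linear System That Resists Component Evaluations

Unmarked norms are Euclidean or spectral. The letter $C$ denotes absolute constants.

Consider the following game with a vector $b\in R^d$ and $d\times d$ matrices $A_0=I,A_1,\dots,A_\ell$. A deterministic *strategy* is shown $b$ and then makes adaptive queries $(i,v)$. The answer to such a query is the list of numbers $e_i^TA_jv$, $0\le j\le\ell$. At the end the strategy names some *test vectors*. We construct data for which every test vector is nearly orthogonal to $A_\ell^{-1}b$.

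Fix a small absolute constant $\theta>0$, let $d$ be large, and let $m=2^\ell$ be the largest power of two not exceeding $\theta d$. Define $m\times m$ matrices, indexed from $0$, by $C_0=I$ and

$$C_je_t=\begin{cases}e_{t+1},&2^j\nmid t+1,\\-e_{t+1-2^j},&2^j\mid t+1,\end{cases}\qquad 1\le j\le\ell .$$

**Lemma 2.1.** *Every matrix on the segment from $C_{j-1}$ to $C_j$ has its singular values in $[1/\sqrt2,1]$.*

*Proof.* Both ends are signed permutation matrices. They differ only in the submatrices with rows $t,\ t+2^{j-1}$ and columns $t+2^{j-1}-1,\ t+2^j-1$, where $2^j\mid t$. There $C_{j-1}$ equals $\pm I_2$ and $C_j$ is a rotation by $\pi/2$. The combination with weights $1-s$ and $s$ is $((1-s)^2+s^2)^{1/2}$ times a rotation. ∎

Let $p_t,p_t'$, $0\le t<m$, be independent random vectors with independent entries $\pm d^{-1/2}$. Put

$$o_t=(p_t+p_t')/\sqrt2,\qquad o_t'=(p_t-p_t')/\sqrt2 .$$

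Each of these vectors $u$ is *standard*, by which we mean that

$$u_i^2\le2/d,\qquad E\exp\langle\lambda,u\rangle\le\exp\big(\|\lambda\|^2/(2d)\big)\quad(\lambda\in R^d).$$

Let $O$ have the columns $o_0,\dots,o_{m-1},o_0',\dots,o_{m-1}'$. Let $M_0=I$, and $M_j=C_j\oplus2I$ for $j\ge1$. The *ideal matrices* are $A_j^0=I+O(M_j-I)O^T$. Since $o_t'o_t'^T-o_to_t^T=-(p_tp_t'^T+p_t'p_t^T)$, we have for $j\ge1$

$$A_j^0=I-\sum_t(p_tp_t'^T+p_t'p_t^T)+\sum_{2^j\nmid t}o_to_{t-1}^T-\sum_{2^j\mid t}o_to_{t+2^j-1}^T. \tag{2.1}$$

We call the terms of the three sums *diagonal*, *forward* and *return* terms. Each has the form $uw^T$ with $u$ and $w$ independent. The vectors $o_t'$ were introduced only to obtain this independence.

**The answers.** Divide the queries into batches $1,\dots,m-1$, each of size $\lfloor\theta d\rfloor$. The pair $p_t,p_t'$ is drawn at *time* $t$, which comes after batch $t$ and before batch $t+1$. We set $b=o_0$.

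Let $P_i(t)$ be the orthogonal projector onto the span of the vectors queried in row $i$ in batches $1,\dots,t$. It depends only on draws made before time $t$. Call a row *full* once it has received more than $\theta d$ queries. There are at most $\theta^2d^2$ queries, so at most $\theta d$ rows become full.

For a term $uw^T$, let $\sigma\le\tau$ be the two times at which its factors are drawn. Put $\mu_i=0$ if row $i$ is full after batch $\sigma$. For a forward term, also put $\mu_i=0$ if row $i$ is queried in batch $\tau$. In all other cases put $\mu_i=1$. At time $\tau$ we *install*, in place of $uw^T$, the matrix $T$ with rows

$$e_i^TT=\mu_iu_i\,w^T(I-P_i(\tau)). \tag{2.2}$$

Define $A_j$ by (2.1), with every term replaced by its installed version. A query is answered using $I$ and the terms installed so far. By (2.2), later terms do not alter any earlier answer. Hence all answers are correct for the final matrices $A_j$.

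It remains to show that $A_j$ is close to $A_j^0$. The next lemma uses the method of mixtures [6].

**Lemma 2.2.** *Let $\mathcal G_1\subset\mathcal G_2\subset\cdots$ be $\sigma$-fields. For $k\le K$, let $g_k$ be a standard vector that is $\mathcal G_{k+1}$-measurable and independent of $\mathcal G_k$. Let $\Pi_k$ be a $\mathcal G_k$-measurable orthogonal projector.*

(i) *Suppose that the numbers $c_k$ are $\mathcal G_k$-measurable and that $V=\sum c_k^2\Pi_k\preceq I$. Then $S=\sum c_k\Pi_kg_k$ satisfies*

$$E\exp\big(d\|S\|^2/4-\operatorname{tr}V/2\big)\le1.$$

(ii) *Suppose that $K\le\theta d$ and $\operatorname{rank}\Pi_k\le2\theta d$. Then the matrix $W$ with columns $\Pi_kg_k$ satisfies $\|W\|\le8\sqrt\theta$, except with probability $e^{-\theta d}$.*

*Proof.* Successive conditioning gives $E\exp(\sqrt d\,\langle\lambda,S\rangle-\lambda^TV\lambda/2)\le1$ for every $\lambda$. Integrating over a standard Gaussian $\lambda$, we obtain

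$$E\Big[\det(I+V)^{-1/2}\exp\big(d\,S^T(I+V)^{-1}S/2\big)\Big]\le1.$$

Now (i) follows from $\det(I+V)\le e^{\operatorname{tr}V}$ and $I+V\preceq2I$.

For a fixed unit vector $c\in R^K$, (i) gives $\Pr(\|Wc\|>4\sqrt\theta)\le e^{-3\theta d}$. A $1/2$-net of the unit sphere with at most $5^K\le e^{2\theta d}$ points yields (ii). ∎

A matrix of independent signs is nearly an isometry when it is tall. Specifically, by [17, Theorem 4.6.1],

$$\|O^TO-I\|\le C\sqrt\theta \tag{2.3}$$

except with probability $2e^{-\theta d}$. The same bound then holds for the matrix with columns $p_t,p_t'$. We take $\theta$ so small that both matrices have norm at most $2$ when (2.3) holds.

A *family* is a set of terms of one of the forms $p_tp_t'^T$, $p_t'p_t^T$, forward or return, whose intervals $[\sigma,\tau]$ are pairwise disjoint.

**Lemma 2.3.** *Fix a family $u_kw_k^T$, $1\le k\le K$, with installed versions $T_k$, and let $\Delta=\sum(u_kw_k^T-T_k)$. Outside an event of probability at most $Cde^{-\theta d}$,*

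$$\|\Delta\|\le C\sqrt\theta,\qquad\|\Delta\|_F\le C\sqrt{\theta K}.$$

*Proof.* Order the terms in time, and write $\sigma_k,\tau_k,\mu_{ki}$ for their data. By (2.2), $\Delta=\Delta_1+\Delta_2+\Delta_3$, where

$$
\begin{aligned}
e_i^T\Delta_1&=\sum_k(1-\mu_{ki})u_{ki}w_k^T,\\
e_i^T\Delta_2&=\sum_k\mu_{ki}u_{ki}w_k^TP_i(\sigma_k),\\
e_i^T\Delta_3&=\sum_k\mu_{ki}u_{ki}w_k^T\big(P_i(\tau_k)-P_i(\sigma_k)\big).
\end{aligned}
$$

Let $\mathcal H_k$ be generated by the draws before time $\sigma_k$. Let $\mathcal H_k'$ be generated by $\mathcal H_k$, by $w_k$ and, for a forward term, by the whole draw at time $\sigma_k$. Since the intervals are disjoint, $\mathcal H_k\subset\mathcal H_k'\subset\mathcal H_{k+1}$, and $u_k$ is $\mathcal H_{k+1}$-measurable. The vector $w_k$ is independent of $\mathcal H_k$, and $u_k$ is independent of $\mathcal H_k'$. The numbers $\mu_{ki}$ are $\mathcal H_k'$-measurable.

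*Estimate of $\Delta_1$.* We have $\Delta_1=WZ^T$, where $Z$ has the columns $w_k$ and $W$ has the columns $\Pi_ku_k$. Here $\Pi_k$ projects onto the coordinates with $\mu_{ki}=0$, of which there are at most $2\theta d$. Lemma 2.2(ii) and (2.3) give $\|\Delta_1\|\le16\sqrt\theta$. Since the rank is at most $K$, also $\|\Delta_1\|_F\le16\sqrt{\theta K}$.

*Estimate of $\Delta_2$.* Put $\Pi_{ik}=0$ if row $i$ is full after batch $\sigma_k$, and $\Pi_{ik}=P_i(\sigma_k)$ otherwise. Let $W_i$ have the columns $\Pi_{ik}w_k$. By Lemma 2.2(ii) with the fields $\mathcal H_k$, the event

$$\mathcal E=\{\|W_i\|\le8\sqrt\theta\ \text{ for all } i\}$$

fails with probability at most $de^{-\theta d}$. Row $i$ of $\Delta_2$ is $(W_ia_i)^T$, where $a_i=(\mu_{ki}u_{ki})_k$ and $\|a_i\|^2\le2K/d$. Thus $\|\Delta_2\|_F^2\le128\,\theta K$ on $\mathcal E$.

For fixed unit vectors $y,z$,

$$y^T\Delta_2z=\sum_k\langle u_k,\lambda_k\rangle,\qquad\lambda_{ki}=y_i\mu_{ki}\langle\Pi_{ik}w_k,z\rangle .$$

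The vector $\lambda_k$ is $\mathcal H_k'$-measurable. On $\mathcal E$,

$$\sum_k\|\lambda_k\|^2\le\sum_iy_i^2\|W_i^Tz\|^2\le64\,\theta.$$

The exponential supermartingale inequality therefore gives

$$\Pr\big(\mathcal E\ \text{and}\ y^T\Delta_2z>32\sqrt\theta\big)\le e^{-8d}.$$

Let $y$ and $z$ range over a $1/4$-net with at most $9^d$ points. It follows that $\|\Delta_2\|\le64\sqrt\theta$ on $\mathcal E$, except with probability $e^{-3d}$.

*Estimate of $\Delta_3$.* This matrix vanishes for diagonal terms, since $\sigma_k=\tau_k$. It vanishes for forward terms by the definition of $\mu_{ki}$.

For return terms, $w_k$ is drawn at time $\tau_k$, when $u_k$, $\mu_{ki}$ and $P_i(\tau_k)$ are already determined. For fixed $i$, the projectors $P_i(\tau_k)-P_i(\sigma_k)$ are mutually orthogonal. Their total rank is at most the number $q_i$ of queries in row $i$. Apply Lemma 2.2(i) with $c_k=\sqrt{d/2}\,\mu_{ki}u_{ki}$ and with the fields generated by the draws before $\tau_k$. Except with probability $e^{-\theta d}$,

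$$d^2\|e_i^T\Delta_3\|^2\le4q_i+8\theta d .$$

Summing over $i$ gives $\|\Delta_3\|_F^2\le4\theta^2+8\theta\le12\,\theta$. The three estimates prove the lemma. ∎

**Theorem 2.1.** *There are absolute constants $a>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let $\ell\le\log_2d$ be as above. For every strategy with at most $ad^2$ queries and at most $e^{d/1000}$ test vectors, there exist $b$, $z$ and $A_0=I,A_1,\dots,A_\ell$ such that:*

(i) *every matrix on a segment $[A_{j-1},A_j]$ has its singular values in $[3/5,3]$;*

(ii) $\|A_j-A_{j-1}\|_F\le C(d/2^j)^{1/2}$;

(iii) *$\|b\|$ and $\|z\|$ lie in $[0.99,1.01]$, and $\|A_\ell z-b\|\le0.01$;*

(iv) *$|z^Tw|\le\|w\|/20$ for every test vector $w$ named by the strategy on these data.*

*Proof.* Take $a=\theta^2/4$, so that the batches accommodate all queries, and put $z=-o_{m-1}$.

By (2.1), $A_j-I$ consists of at most five families: two diagonal ones, the forward terms with odd $t$, those with even $t$, and the return terms. The difference $A_1-A_0$ consists of four families. For $j\ge2$, the difference $A_j-A_{j-1}$ consists of three: the forward terms with $t\equiv2^{j-1}\pmod{2^j}$, and the return terms of levels $j-1$ and $j$. Each family in $A_j-A_{j-1}$ has at most $2m/2^j$ terms.

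Only $O(\log d)$ families occur. So, with probability tending to one as $d\to\infty$, both (2.3) and Lemma 2.3 hold for all of them.

By (2.3), there is a matrix $\tilde O$ with orthonormal columns such that $\|O-\tilde O\|\le C\sqrt\theta$. Hence

$$\|A_j-I-\tilde O(M_j-I)\tilde O^T\|\le C\sqrt\theta .$$

For small $\theta$, (i) now follows from Lemma 2.1, and (iii) follows from $C_\ell e_{m-1}=-e_0$.

The ideal sum over a family of $K$ terms has rank at most $K$ and norm at most $4$. Together with Lemma 2.3, this gives (ii).

Finally, $z$ is drawn after the last answer, so it is independent of the test vectors. Each of them violates (iv) with probability at most $2e^{-d/800}$. For large $d$, all four assertions therefore hold with positive probability. ∎

The restriction to single rows is essential here. If a query could return $u^TA_\ell v$ for any $u$, then $d$ queries would give a product with $A_\ell^T$. Iteration on the normal equations would then approximate $z$ with $O(d)$ queries.

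## 3. The Complexity Theorem

**Theorem 3.1** (Cost of an initial point). *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, $2\le H\le e^{cn}$ and $2^{-n}\le\varepsilon\le1$,*

$$N_2(n,H,\varepsilon)\asymp n^2+\frac{n^2H}{\log n},\qquad N_F(n,H,\varepsilon)\asymp n^2+n^{3/2}H,$$

*with absolute implied constants. The upper bounds are attained by methods whose output also satisfies $\|F'(x)^{-1}\|\le1.1\beta$. The lower bounds remain true if a directional derivative of one component may be computed at the price of one evaluation.*

For $\varepsilon\le0.4$, the output thus satisfies the Kantorovich condition. If a smaller residual is wanted, as in [18], each further halving costs $n$ evaluations.

We need four lemmas. In the first three we assume (A) with $\beta=L=1$, and we call a computation of the whole vector $F(x)$ a *sweep*.

Put $\delta=1/100$. Reparametrize the curve in (A) so that $F$ moves along it with unit speed. By the inverse function theorem, the curve then has speed at most one. Choose points $\bar x_0=x^{(0)},\bar x_1,\dots,\bar x_K$ on it, at parameter distance at most $\delta$, with $F(\bar x_K)=0$ and $K\le100H+1$. Put $\bar x_k=\bar x_K$ for $k>K$. The values $b_k=F(\bar x_k)$ are known after one sweep.

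Write $J_k=F'(x^{(k)})$. A *solver* for $J_k$ is a rule $S_k$, not necessarily linear, such that

$$\|J_kS_k(r)-r\|\le\|r\|/4\qquad\text{for all } r. \tag{3.1}$$

We iterate

$$x^{(k+1)}=x^{(k)}+S_k\big(b_{k+1}-F(x^{(k)})\big). \tag{3.2}$$

**Lemma 3.1.** *For all $k$,*

$$\|F(x^{(k)})-b_k\|\le\delta,\quad\|x^{(k)}-\bar x_k\|\le2\delta,\quad\|J_k^{-1}\|\le1.1,\quad\|x^{(k+1)}-x^{(k)}\|\le3\delta .$$

*For $k\ge K$, each step at least halves the residual.*

*Proof.* The first two bounds hold for $k=0$. Suppose that they hold for $k$. The Banach lemma gives the third. Put $r=b_{k+1}-F(x^{(k)})$, $s=S_k(r)$ and $w=\bar x_{k+1}-x^{(k)}$. Then $\|r\|\le2\delta$, $\|w\|\le3\delta$ and $\|s\|\le1.4\|r\|$, which gives the fourth. By Taylor's formula,

$$\|F(x^{(k+1)})-b_{k+1}\|\le\|r\|/4+\|s\|^2/2\le\|r\|/2\le\delta,$$

$$\|s-w\|\le1.1\big(\|r\|/4+\|w\|^2/2\big)\le2\delta .$$

This completes the induction. ∎

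A *refresh* computes the difference Jacobian $B$ at $x^{(k)}$ with step $\delta/\sqrt n$. It takes $n$ sweeps and gives $\|B-J_k\|_F\le\delta/2$. The matrix $B^{-1}$ is a solver for every $J_l$ with $\|B-J_l\|\le1/8$.

We shall also use the directional difference

$$D_k(v)=\frac{\|v\|}{\delta}\Big[F\Big(x^{(k)}+\frac{\delta v}{\|v\|}\Big)-F(x^{(k)})\Big],\qquad D_k(0)=0.$$

It takes one sweep, and $\|D_k(v)-J_kv\|\le0.005\|v\|$.

**Lemma 3.2.** *After a refresh, $\lfloor\log_2n\rfloor$ steps of (3.2) can be made with $O(n)$ sweeps.*

*Proof.* Use $B^{-1}$ at the first step. Given a solver $S_{k-1}$, define

$$s_1=S_{k-1}(r),\qquad r_1=r-D_k(s_1),\qquad S_k(r)=s_1+S_{k-1}(r_1).$$

Since $\|J_k-J_{k-1}\|\le0.03$ and $\|S_{k-1}(r)\|\le1.4\|r\|$, we have $\|J_kS_{k-1}(r)-r\|\le0.3\|r\|$ for all $r$. Hence $\|r_1\|\le0.307\|r\|$, and

$$\|J_kS_k(r)-r\|\le0.3\|r_1\|+0.007\|r\|\le\|r\|/4 .$$

A call of the solver $j$ steps after the refresh takes at most $2^j-1$ sweeps. Summing over $j<\lfloor\log_2n\rfloor$ proves the lemma. ∎

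**Lemma 3.3.** *Let $\nu=F$. After a refresh, $\lceil\sqrt n\rceil$ steps of (3.2) can be made with $O(n)$ sweeps.*

*Proof.* To solve for $r\ne0$ at step $k$, repeat the following. If the least singular value of $B$ is below $1/2$, let $v$ be a corresponding unit right singular vector. Otherwise let $v=B^{-1}r/\|B^{-1}r\|$. Compute $w=D_k(v)$. If $\|w-Bv\|\le0.1$, return $B^{-1}r$. If not, replace $B$ by $B+(w-Bv)v^T$.

The loop cannot stop in the first case, because $\|J_kv\|\ge1/1.1$. In the second case $\|B^{-1}r\|\le2\|r\|$, so a returned vector satisfies (3.1).

Each update lowers $\|B-J_k\|_F^2$ by

$$\|(B-J_k)v\|^2-\|w-J_kv\|^2\ge0.095^2-0.005^2=0.009 .$$

Passing from $k$ to $k+1$ raises $\|B-J_k\|_F$ by at most $0.03$. So this norm remains $O(\sqrt n)$, and its square rises by $O(n)$ in total. Hence there are $O(n)$ updates. ∎

For the lower bound we link many copies of the game of Section 2. Each copy will be invisible until the previous one has been solved.

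Let $d=\lfloor(n-1)/2\rfloor$. The unknowns are a scalar $t$ and two *registers* $y_0,y_1\in R^d$, and we write $y=(y_0,y_1)$. If $n$ is even, the remaining unknown is given the equation that it be zero, and we ignore it. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$\Lambda=1,\ \ \tau_j=1\quad(\nu=2);\qquad\Lambda=\sqrt d,\ \ \tau_j=2^{-j/4}\quad(\nu=F);\qquad\lambda=1+\sum_{j=1}^\ell\tau_j .$$

Thus $\Lambda\lambda\le C\log n$ for $\nu=2$, and $\Lambda\lambda\le C\sqrt n$ for $\nu=F$.

A *puzzle* is a set of data satisfying (i)–(iii) of Theorem 2.1. To *run* it means to move a pair (matrix, right-hand side) from $(I,0)$ to $(A_\ell,b)$ in time $\lambda$, as follows. The matrix first traverses the segments $[A_{j-1},A_j]$, the $j$-th in time $\tau_j$, while the right-hand side stays zero. Then the right-hand side moves linearly to $b$ in time one. Each move is parametrized by $\chi$. By (i), (ii) and $2^\ell\le d$, the moving pair $(A(t),b(t))$ satisfies

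$$\|A\|_\nu+\|\dot A\|_\nu+\|\ddot A\|_2\le C\Lambda,\qquad\|b\|+\|\dot b\|+\|\ddot b\|\le C. \tag{3.3}$$

Take $T$ puzzles, with vectors $z_1,\dots,z_T$, and assign puzzle $k$ to register $k\bmod2$. Define *gates*

$$g_0=1,\qquad g_k(y)=\chi\big(4z_k^Ty_{k\bmod2}-2\big).$$

Both registers start with the pair $(I,0)$. Divide $[0,T(2\lambda+1)]$ into $T$ periods. Period $k$ has three parts, in which we also define a function $G(t,y)$.

1. For time $\lambda$, puzzle $k$ is run, and $G=g_{k-1}$.
2. For time one, both pairs rest, and $G$ passes from $g_{k-1}$ to $g_k$ by a convex combination with weight $\chi$.
3. For time $\lambda$, puzzle $k-1$ is run backwards (nothing happens if $k=1$), and $G=g_k$.

Outside these periods nothing depends on $t$. Let $\Phi(t,y)\in R^{2d}$ consist of the two residuals $A(t)y_i-b(t)$, each formed with the current pair of register $i$. Put

$$\psi(y)=1-\chi\big((\|y\|^2-4)/5\big),\qquad\Gamma=\psi G,\qquad t_*=T(2\lambda+1)+1,$$

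and define

$$F(t,y)=\big(t-t_*,\ \Gamma\Phi+(1-\Gamma)e_1\big). \tag{3.4}$$

**Lemma 3.4.** *For any $T$ puzzles, (3.4) satisfies (A) with $x^{(0)}=0$, $\beta=C_1$, $L=C_1\Lambda$ and $H=C_2\Lambda\lambda T$. Here $C_1,C_2\ge2$ are absolute constants.*

*Proof.* Let $y(t)$ solve $\Phi(t,y)=0$. Each register of $y(t)$ has norm at most $1.03$, so $\psi=1$ near $y(t)$. Whenever $g_k$ occurs in $G$, the register of puzzle $k$ holds its final solution. That solution is within $0.02$ of $z_k$, so $g_k=1$ nearby. Consequently $\Gamma=1$ near the curve $(t,y(t))$, and $F(t,y(t))=(t-t_*,0)$. For $0\le t\le t_*$, this is the curve required in (A)(2).

On this curve the Jacobian is block triangular, and its diagonal blocks are $1$ and the two current matrices. The remaining block is $\partial_t\Phi$, whose parts are $\dot Ay_i-\dot b$. A matrix moves only while its register is zero. Hence $\|\partial_t\Phi\|\le C$, and $\|F'^{-1}\|\le C$.

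The derivative, in a unit direction $h$, of the last $2d$ rows of $F'$ is

$$\Gamma\,\partial_h\Phi'+(\partial_h\Gamma)\Phi'+(\partial_h\Phi)\nabla\Gamma^T+(\Phi-e_1)(\partial_h\nabla\Gamma)^T .$$

It vanishes for $\|y\|\ge3$. For $\|y\|\le3$, the norms of $\Phi$, $\nabla\Gamma$ and $\nabla^2\Gamma$ are bounded by absolute constants. By (3.3), each of the four terms then has $\nu$-norm at most $C\Lambda$. Finally, $\|F(0)\|=t_*\le4\lambda T$. ∎

*Proof of Theorem 3.1.* For the upper bounds, make the first $K$ steps of (3.2) with periodic refreshes. By Lemmas 3.2 and 3.3, this takes $O(n+nH/\log n)$ sweeps for $\nu=2$, and $O(n+\sqrt n\,H)$ sweeps for $\nu=F$. Then refresh at $x^{(K)}$. All later iterates lie within $4\delta$ of $x^{(K)}$, so $B^{-1}$ remains a solver. After $n$ more sweeps the residual is below $2^{-n}$. Multiplying by $n$ gives the stated numbers of evaluations.

Next we show that $N_\nu>an^2$. Apply Theorem 2.1 with $d=n$ to a method that makes at most $an^2$ evaluations of $F(x)=A_\ell x-b$. Take its output $x$ as the only test vector. Assumption (A) holds with $x^{(0)}=0$, $\beta=2$, $L=0.49$ and $H=2$. By (iii) and (iv), $\|x-z\|\ge0.98$. Thus

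$$\|F(x)\|\ge0.6\cdot0.98-0.01>1/(\beta^2L),$$

and (1.2) fails.

Now put $T=\lfloor H/(C_2\Lambda\lambda)\rfloor$ and $Q=\lfloor ad^2\rfloor$. If $T=0$, the bound just proved suffices. Let $T\ge1$, and suppose that a method always makes fewer than $TQ$ evaluations. Count its output as one more evaluated point, and repeat that point until there are $TQ$ evaluations. Divide them into $T$ stages of length $Q$. We choose the puzzles in order.

At stage $k$, puzzles $1,\dots,k-1$ are already fixed. Answer by (3.4), but with $g_l$ replaced by zero for all $l\ge k$. Then $\Gamma=0$ after the second part of period $k$, so puzzles beyond the $k$-th are not needed. Each answer requires only the vector $b$ of puzzle $k$ and at most one query $(i,y_{k\bmod2})$ to its matrices.

This defines a strategy in the game of Section 2. As test vectors we take the registers $y_{k\bmod2}$ of all points evaluated in stages $1,\dots,k$. If $c$ is small enough, their number is at most $TQ\le e^{d/1000}$. Choose puzzle $k$ by Theorem 2.1.

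Consider a point evaluated in stage $k$, and let $l\ge k$. If $\|y\|\ge3$, then $\psi(y)=0$. Otherwise (iv) gives $z_l^Ty_{l\bmod2}\le3/20$, so $g_l$ vanishes near that point. All answers therefore agree with the final map (3.4). By Lemma 3.4, this map satisfies (A).

At the output point, either $|t-t_*|\ge1$, or $\Gamma=\psi g_T=0$. In both cases $\|F\|\ge1$, so (1.2) fails. Hence

$$N_\nu\ge TQ\ge c'\,\frac{n^2H}{\Lambda\lambda}$$

for an absolute constant $c'>0$. Together with $N_\nu>an^2$, this proves the lower bounds.

A directional derivative of one component of (3.4) requires two queries to the current puzzle, one for the point and one for the direction. At the evaluated points, the products $\psi g_l$ that were replaced by zero also have zero gradient. So the same proof applies with $Q$ halved. ∎

The maps (3.4) are singular away from the Newton path. We make no lower-bound claim for maps whose Jacobian is invertible everywhere, or for randomized methods.

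## 4. Verification of the Initial Conditions

The theorem of [18] assumes bounds on $\|F'(x^{(0)})\|$ and $\|F'(x^{(0)})^{-1}\|$. The Brent method computes only the diagonal of a triangular factor of the Jacobian. We now determine what can be guaranteed about the inverse from a given number of evaluations.

Let $x^{(0)}$, $L>0$ and $M\ge2$ be given. Call $F$ *admissible* if it satisfies (A)(1), in either norm, and $J=F'(x^{(0)})$ satisfies $\|J\|\le M$. A *test* is a deterministic procedure that evaluates components and returns $\hat\beta\in(0,\infty]$. We require $\hat\beta\ge\|J^{-1}\|$ for every admissible $F$, where $\|J^{-1}\|=\infty$ if $J$ is singular.

The *loss* of a test is the supremum of $\hat\beta$ over admissible $F$ with $\|J^{-1}\|\le1$. Let $\mathcal K(N,M)$ be the infimum of the losses of tests that use at most $N$ evaluations.

The Turán number $t_r(n)$ is the maximum of $\sum_{k<l}n_kn_l$ over partitions $n=n_1+\dots+n_r$. Put $m_r=n(n+1)-t_r(n)$ and $m_0=\infty$. Then

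$$n(n+1)=m_1>m_2>\dots>m_n=n(n+3)/2 .$$

**Theorem 4.1.** *Fix $n\ge2$ and $1\le r\le n$. If $m_r\le N<m_{r-1}$, then*

$$\mathcal K(N,M)\asymp M^{r-1}\qquad(M\to\infty),$$

*with constants depending only on $n$. If $N<m_n$, then $\mathcal K(N,M)=\infty$ for all large $M$.*

Thus Brent's count is the least that gives any guarantee, and the loss there is of order $M^{n-1}$. A loss independent of $M$ requires every one of Newton's $n(n+1)$ evaluations.

Call a linear space of matrices a *row product* if it consists of all matrices whose $i$-th row lies in a prescribed subspace $V_i$, $1\le i\le n$. The next lemma is a form of the dimension bounds for nilpotent spaces due to Gerstenhaber [11] and Brualdi and Chavey [4].

**Lemma 4.1.** *There is $c_n>0$ such that, for $1\le s\le n$, every row product of dimension greater than $t_s(n)$ contains a matrix $Y$ with $\|Y\|\le1$ and $\|Y^s\|\ge c_n$.*

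*Proof.* These row products form a finite union of products of Grassmannians. On this compact set the maximum of $\|Y^s\|$ over $\|Y\|\le1$ is continuous. So it suffices to show that a row product $V$ on which $Y^s\equiv0$ has dimension at most $t_s(n)$.

Conjugate $V$ by $\operatorname{diag}(\rho,\rho^2,\dots,\rho^n)$ and let $\rho\to\infty$. By taking echelon bases, we see that each row space tends to a coordinate subspace of the same dimension. The limit of $V$ therefore consists of all matrices supported on a set of $\dim V$ positions, and $Y^s\equiv0$ still holds.

Regard these positions as the arcs of a directed graph. Its adjacency matrix lies in the limit space, so the graph has no walk of length $s$. Label each vertex by the length of the longest walk starting there. There are at most $s$ labels, and the label decreases along every arc. Hence there are at most $t_s(n)$ arcs. ∎

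*Proof of Theorem 4.1.* For the upper bound we use a block form of Brent's factorization. Divide the equations into groups whose sizes $n_1,\dots,n_r$ attain $t_r(n)$, and start with the orthogonal matrix $U=I$.

For the $k$-th group, form differences at $x^{(0)}$, with step $h$, along the last $n_k+\dots+n_r$ columns of $U$. Then transform these columns orthogonally, so that the measured block becomes $[D_k\ \ 0]$ with $D_k$ square. The total number of evaluations is

$$\sum_kn_k(1+n_k+\dots+n_r)=m_r .$$

At the end $JU=B+E$, where $\|E\|\le\gamma=nLh/2$. The matrix $B$ is block lower triangular, with known diagonal blocks $D_k$ and unknown blocks below them. Put $K_0=4(6M)^{r-1}$, and choose $h$ so that $\gamma=1/(2K_0)$. Return $2K_0$ if $\|D_k^{-1}\|\le2$ for all $k$, and return $\infty$ otherwise.

The strictly lower block part of $B$ has norm at most $2\|B\|\le3M$. So in the first case the finite Neumann series gives

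$$\|B^{-1}\|\le2\sum_{j<r}(6M)^j\le K_0,$$

and then $\|J^{-1}\|\le2K_0$. Thus the procedure is a test. If $\|J^{-1}\|\le1$, then $\|B^{-1}\|\le2$. The $D_k^{-1}$ are the diagonal blocks of $B^{-1}$, so the first case occurs. The loss is therefore at most $8(6M)^{r-1}$.

For the lower bounds, let $N<m_s$ with $1\le s\le n$, and consider a test with finite loss $K$. Run it on $F(x)=x-x^{(0)}$. Every component must be evaluated, since an unevaluated one could be replaced by zero.

Let $V_i$ be the orthogonal complement of the differences of the points at which $f_i$ is evaluated. The corresponding row product $V$ satisfies

$$\dim V\ge n(n+1)-N>t_s(n).$$

Put $R=M-1$. For each $X\in V$ with $\|X\|\le R$, some admissible affine map with Jacobian $I+X$ gives the same answers. Therefore

$$\|(I+X)^{-1}\|\le K\qquad(X\in V,\ \|X\|\le R). \tag{4.1}$$

Take $Y$ from Lemma 4.1 and put $Z=RY$. For every diagonal matrix $D$ with entries $\pm1$, the segment from $0$ to $DZ$ lies in the set in (4.1). Hence $\det(I+DZ)>0$.

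Regard this determinant as a function of the $n$ signs. Its mean is one, and its Fourier coefficients are the principal minors of $Z$. Since the function is positive, all these minors have modulus at most one. Consequently the polynomial $p(\rho)=\det(I+\rho Z)$ has $p(0)=1$, and the moduli of its coefficients sum to at most $2^n$.

If $s=n$, the Cayley–Hamilton theorem gives $c_nR^n\le\|Z^n\|\le2^nR^{n-1}$. This is impossible for large $M$, which proves the last assertion.

Let $s=r-1\ge1$. By (4.1), the matrix polynomial $p(\rho)(I+\rho Z)^{-1}$ is bounded by $2^nK$ on $[-1,1]$. Its degree is less than $n$, so its coefficients are $O_n(K)$. The Taylor coefficients of $1/p$ up to order $n$ are $O_n(1)$. Comparing the coefficients of $\rho^s$ in $(I+\rho Z)^{-1}$, we obtain

$$c_nR^s\le\|Z^s\|=O_n(K).$$

This is the required bound for $r\ge2$. For $r=1$, the bound $K\ge1$ is immediate. ∎
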